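\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{A short proof of the variance formulas for blocking estimators
under the Neyman-Rubin model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the variance formulas of Higgins, S\"avje and Sekhon
for block designs with several treatments, and of the conservativeness of their
variance estimators. Each second-moment identity is checked on the two outcome
vectors $(1,0,\ldots,0)$ and $(1,\ldots,1)$, and follows for all others by
symmetry.
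\end{abstract}

\section{Introduction}

Randomization within blocks has been standard since \citet{fisher26}, and its
analysis with fixed potential outcomes begins with \citet{neyman23,neyman35}.
\citet[henceforth HSS]{hss15} allow block sizes that are not multiples of the
number of treatments, so that the treatment groups have random sizes. Their
Theorems~4 and~5 give the mean and variance of the difference-in-means and
Horvitz-Thompson estimators of the sample average treatment effect (SATE). Their
Theorem~8 shows that two variance estimators are conservative and says when they
are unbiased. The proofs expand each second moment separately for each
estimator.

Later work offers other routes. One can condition on the group sizes and apply
Neyman's formula for fixed sizes \citep[e.g.,][Theorem~3]{liding17}. That
formula must be proved first, and the Horvitz-Thompson estimator, being
conditionally biased, then needs a further variance decomposition.
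\citet{mdr16} treat general designs through coefficients attached to pairs of
units, and obtain a bias identity of the same form as our \eqref{bias}; see also
\citet{klosin26}. Closed forms must still be extracted from those coefficients,
which takes some algebra even for two groups of fixed size
\citep[Remark~1]{mdr16}. The closest argument to ours is that of \citet{dlm17},
who prove Neyman's formula for two groups of fixed size using the permutation
symmetry of a quadratic form. They identify its coefficients by means of an
auxiliary superpopulation, the law of total variance and a completeness
argument.

We prove all three theorems of HSS by reading the coefficients off two trivial
experiments. In the first only one unit has a nonzero outcome, and in the second
all units have the same outcome. One argument covers both estimators and both
variance estimators. It does not assume Neyman's formula, and it needs no
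conditioning, superpopulation, rearrangement of double sums or Cauchy-Schwarz
inequality. It also restores a block weight omitted from Theorem~5 of HSS. The
tools are classical. Our forms $S$ and $P$ are the bilinear versions of the
polykays $k_2$ and $k_{11}$ of \citet{tukey50,tukey56a}; finding coefficients
from special populations is a device used by \citet{tukey56b}; and deducing a
covariance pattern from the symmetry of the randomization is familiar from
\citet{nelder65}. Our contribution is the resulting proof, which is short because
$S$ and $P$ are exactly the terms in the formulas of HSS, and each trivial
experiment isolates one of them.

\section{Variances of blocking estimators under the Neyman-Rubin model}

\subsection{Notation and setup}

An experiment compares $r\ge2$ treatments on $n$ units, divided into blocks
$c=1,\ldots,b$ of sizes $n_c\ge r$. Write $z_c=n_c\bmod r$ and
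$d_c=z_c(r-z_c)$. When working inside one block we drop the index $c$, write $m$
for $n_c$, and label the units $1,\ldots,m$. Sums over $k\ne\ell$ run over
ordered pairs of distinct units of the block.

\subsubsection{Balanced randomization within blocks}

Put $q=(m-z)/r\ge1$. An assignment of one treatment to each unit of the block is
\emph{balanced} when $z$ treatments get $q+1$ units each and the others get $q$.
We assume \emph{balanced block randomization} throughout: the blocks draw their
assignments independently, each uniformly from its balanced assignments. Let
$T_{ks}$ indicate that unit $k$ gets treatment $s$, and let
$N_s=\sum_kT_{ks}$.

Relabeling the units, or the treatments, leaves the distribution of the
assignment unchanged. In particular $N_s-q$ is Bernoulli with mean $z/r$, and
for $s\ne t$,
\begin{equation}\label{counts}
\E N_s=\frac mr,\qquad \var(N_s)=\frac d{r^2},\qquad
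\cov(N_s,N_t)=-\frac{\var(N_s)}{r-1}.
\end{equation}
The last equality holds because $N_1+\cdots+N_r$ is constant and $N_s$ has the
same covariance with each of the other $r-1$ counts.

\subsubsection{Model for response: fixed potential outcomes}

Unit $k$ shows the nonrandom outcome $y_{ks}$ whenever it gets treatment $s$,
whatever the other units get. Let $y_s=(y_{1s},\ldots,y_{ms})$, with mean
$\mu_s$. For $x,y\in\R^m$ with means $\bar x,\bar y$, define
\[
S(x,y)=\frac1{m-1}\sum_k(x_k-\bar x)(y_k-\bar y),\qquad
P(x,y)=\frac1{m(m-1)}\sum_{k\ne\ell}x_ky_\ell ,
\]
and abbreviate $S_{st}=S(y_s,y_t)$ and $P_{st}=P(y_s,y_t)$. The variances and
covariances in HSS have divisor $m$: they are
$\sigma_s^2=\frac{m-1}mS_{ss}$ and $\gamma_{st}=\frac{m-1}mS_{st}$.

\subsubsection{Block-level estimators and their moments}

Call a bilinear form $B$ on $\R^m$ \emph{invariant} if $B(x,y)$ is unchanged
when the same permutation is applied to the coordinates of $x$ and $y$. The
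forms $S$ and $P$ are invariant. By the symmetry of the design, so is the
expectation of any random bilinear form that is unchanged when the units are
relabeled in $x$, $y$ and the assignment together. Every form used below is of
this kind. Let $\e=(1,0,\ldots,0)$ and $\one=(1,\ldots,1)$.

\begin{lemma}\label{twovectors}
Every invariant bilinear form satisfies
$B=m\,B(\e,\e)\,S+B(\one,\one)\,P$.
\end{lemma}

The sample mean (labeled diff) and the estimator of \citet{ht52} (labeled HT)
both have the form $\hat\mu_s=\sum_kW_{ks}y_{ks}$. Their weights, and two
constants attached to each, are
\begin{equation}\label{constants}
\begin{aligned}
&\text{diff:}& W_{ks}&=\frac{T_{ks}}{N_s},&
h&=\frac rm\left(1+\frac d{(m-z)(m+r-z)}\right),& v&=0;\\
&\text{HT:}& W_{ks}&=\frac{T_{ks}}{m/r},&
h&=\frac rm,& v&=\frac d{m^2}.
\end{aligned}
\end{equation}
We will see that $h$ is the expected sum of the squared weights and $v$ is the
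variance of the sum of the weights.

\begin{lemma}\label{moments}
For either estimator and for $s\ne t$, we have $\E\hat\mu_s=\mu_s$ and
\[
\var(\hat\mu_s)=\Bigl(h-\frac1m\Bigr)S_{ss}+vP_{ss},\qquad
\cov(\hat\mu_s,\hat\mu_t)=-\frac{S_{st}}m-\frac{vP_{st}}{r-1}.
\]
\end{lemma}

Appendix~\ref{appA} proves both lemmas.

\subsection{Estimators of the sample average treatment effect}

Fix $s\ne t$. The SATE and its estimator, for either choice of weights, are
\[
\delta_{st}=\sum_{c=1}^b\frac{n_c}n(\mu_{cs}-\mu_{ct}),\qquad
\hat\delta_{st}=\sum_{c=1}^b\frac{n_c}n(\hat\mu_{cs}-\hat\mu_{ct}).
\]
Within a block, the unit-level effects have variance
\[
\Delta=S(y_s-y_t,\,y_s-y_t)=S_{ss}+S_{tt}-2S_{st}.
\]

\begin{theorem}[HSS, Theorems 4 and 5]\label{variance}
For either estimator, $\E\hat\delta_{st}=\delta_{st}$ and
\begin{equation}\label{var}
\var(\hat\delta_{st})=\sum_{c=1}^b\frac{n_c^2}{n^2}
\left[h_c(S_{css}+S_{ctt})
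+v_c\Bigl(P_{css}+P_{ctt}+\frac{2P_{cst}}{r-1}\Bigr)
-\frac{\Delta_c}{n_c}\right].
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{moments}, $\hat\mu_{cs}-\hat\mu_{ct}$ has mean
$\mu_{cs}-\mu_{ct}$, and its variance is the bracket in \eqref{var}. The blocks
are independent.
\end{proof}

Inserting \eqref{constants} gives the formulas in the notation of HSS. With
$A_c=\{(r-1)(\sigma_{cs}^2+\sigma_{ct}^2)+2\gamma_{cst}\}/(n_c-1)$, they read
\begin{align}
\var(\hat\delta_{st,\mathrm{diff}})&=\sum_{c=1}^b\frac{n_c^2}{n^2}
\biggl[A_c+\frac{rd_c\,(\sigma_{cs}^2+\sigma_{ct}^2)}
{(n_c-1)(n_c-z_c)(n_c+r-z_c)}\biggr],\notag\\
\var(\hat\delta_{st,\mathrm{HT}})&=\sum_{c=1}^b\frac{n_c^2}{n^2}
\biggl[A_c+\frac{d_c}{n_c^3(n_c-1)}\sum_{k\ne\ell}
\Bigl(y_{kcs}y_{\ell cs}+y_{kct}y_{\ell ct}
+\frac{2y_{kcs}y_{\ell ct}}{r-1}\Bigr)\biggr].\label{varHT}
\end{align}

Equation (28) of HSS prints the sum over pairs in \eqref{varHT} without the
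weight $n_c^2/n^2$, although their variance estimator includes it. The weight is
necessary. Take $r=2$ and two blocks of size three, with all outcomes equal to
$1$ under $s$ and $0$ under $t$. Then
$\hat\delta_{st,\mathrm{HT}}=(N_{1s}+N_{2s})/3$ has variance $1/18$, in agreement
with \eqref{varHT}, whereas the printed formula gives $2/9$.

\subsection{Estimators of the variance}

We estimate each $S$ and $P$ term of \eqref{var} without bias, and drop
$\Delta_c$.

\subsubsection{Block-level estimators of $S$ and $P$}

For any treatments $s$ and $t$, possibly equal, let
$D_{st}=\E\sum_{k\ne\ell}T_{ks}T_{\ell t}$ and define
\begin{align*}
\hat P_{st}&=\frac1{D_{st}}\sum_{k\ne\ell}T_{ks}T_{\ell t}\,y_{ks}y_{\ell t},\\
\hat S_{ss}&=
\begin{cases}
(N_s-1)^{-1}\sum_kT_{ks}(y_{ks}-\hat\mu_s)^2&\text{(diff)},\\[3pt]
\sum_kW_{ks}y_{ks}^2-\hat P_{ss}&\text{(HT)}.
\end{cases}
\end{align*}
The denominators are positive for every assignment exactly when
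\begin{equation}\label{size}
m\ge2r\quad\text{(diff)},\qquad m>r\quad\text{(HT)}.
\end{equation}
Both conditions hold in the setting of HSS, who take $m\ge2r$ for variance
estimation.

\begin{lemma}\label{unbiased}
Under \eqref{size}, $\E\hat P_{st}=P_{st}$ and $\E\hat S_{ss}=S_{ss}$ for all
$s$ and $t$.
\end{lemma}

The proof is in Appendix~\ref{appB}.

\subsubsection{Conservative variance estimators for the SATE}

For $s\ne t$ and either choice of weights, let
\begin{equation}\label{varhat}
\widehat{\var}(\hat\delta_{st})=\sum_{c=1}^b\frac{n_c^2}{n^2}
\left[h_c(\hat S_{css}+\hat S_{ctt})
+v_c\Bigl(\hat P_{css}+\hat P_{ctt}+\frac{2\hat P_{cst}}{r-1}\Bigr)\right].
\end{equation}
These are the estimators (33) and (34) of HSS. To match the notation, note that
\eqref{counts} gives
\[
D_{ss}=\E[N_s(N_s-1)]=\frac{m(m-r)+d}{r^2},\qquad
D_{st}=\E[N_sN_t]=\frac{m^2(r-1)-d}{r^2(r-1)}.
\]
Thus $\frac{m-1}m\hat S_{ss}$ is their $\hat\sigma^2_{s,\mathrm{samp}}$ or
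$\hat\sigma^2_{s,\mathrm{HT}}$, and it enters the bracket with their coefficient
$mh/(m-1)$. In the HT case the observed sums over pairs enter with their
coefficients
\[
\frac v{D_{ss}}=\frac{r^2d}{m^3(m-r)+m^2d},\qquad
\frac{2v}{(r-1)D_{st}}=\frac{2r^2d}{m^4(r-1)-m^2d}.
\]

\begin{theorem}[HSS, Theorem 8]\label{conservative}
For either estimator, if every block satisfies \eqref{size}, then
\begin{equation}\label{bias}
\E\,\widehat{\var}(\hat\delta_{st})-\var(\hat\delta_{st})
=\sum_{c=1}^b\frac{n_c}{n^2}\,\Delta_c\ \ge\ 0.
\end{equation}
The bias is zero if and only if the effect $y_{kcs}-y_{kct}$ is constant within
each block.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{unbiased} to \eqref{varhat} and subtract \eqref{var}. Since
$\Delta_c$ is the variance of the effects in block $c$, it is nonnegative, and
it vanishes exactly when those effects are all equal.
\end{proof}

\section*{Appendices}
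\appendix

\section{Proof of Lemmas~\ref{twovectors} and~\ref{moments}}\label{appA}

\begin{proof}[Proof of Lemma~\ref{twovectors}]
The matrix of an invariant form has one value $\alpha$ on the diagonal and one
value $\beta$ off it. Since $m\ge2$, the form is determined by
$B(\e,\e)=\alpha$ and $B(\one,\one)=m\alpha+m(m-1)\beta$. These two numbers are
$1/m$ and $0$ for $S$, and $0$ and $1$ for $P$. They are therefore the same for
both sides of the claimed identity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{moments}]
The weights $W_{1s},\ldots,W_{ms}$ are identically distributed. Their sum is $1$
(diff) or $rN_s/m$ (HT), and so has mean $1$. Hence $\E W_{ks}=1/m$ and
$\E\hat\mu_s=\mu_s$.

Next, $m\E W_{1s}^2=\E\sum_kW_{ks}^2=h$. For HT the sum is $r^2N_s/m^2$, with
mean $r/m$. For diff the sum is $1/N_s$. On $\{q,q+1\}$ this is an affine
function of $N_s$ with slope $-1/\{q(q+1)\}$, so
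\[
\frac mr\,\E\frac1{N_s}-1=-\cov\Bigl(N_s,\frac1{N_s}\Bigr)
=\frac{\var(N_s)}{q(q+1)}=\frac d{(m-z)(m+r-z)},
\]
as required.

Now allow $s=t$, and consider the invariant form
\[
B(x,y)=\cov\Bigl(\sum_kW_{ks}x_k,\ \sum_kW_{kt}y_k\Bigr).
\]
Because unit $1$ gets only one treatment,
\[
mB(\e,\e)=m\E(W_{1s}W_{1t})-\frac1m=
\begin{cases}h-1/m,&s=t,\\ -1/m,&s\ne t.\end{cases}
\]
The value $B(\one,\one)$ is the covariance of the two sums of weights. By
\eqref{counts} it is $v$ if $s=t$ and $-v/(r-1)$ otherwise. Applying
Lemma~\ref{twovectors} at $(y_s,y_t)$ gives both formulas.
\end{proof}

\section{Proof of Lemma~\ref{unbiased}}\label{appB}

\begin{proof}
We have $\hat P_{st}=G_{st}(y_s,y_t)$, where
$G_{st}(x,y)=D_{st}^{-1}\sum_{k\ne\ell}T_{ks}T_{\ell t}x_ky_\ell$. Here
$G_{st}(\e,\e)=0$, and $\E G_{st}(\one,\one)=1$ by the definition of $D_{st}$.
Lemma~\ref{twovectors} gives $\E G_{st}=P$.

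Likewise $\hat S_{ss}=F(y_s,y_s)$. For diff, $F(x,y)$ is the sample covariance,
with divisor $N_s-1$, over the units given $s$. For HT,
$F(x,y)=\sum_kW_{ks}x_ky_k-G_{ss}(x,y)$. In both cases $\E F(\one,\one)=0$ and
$F(\e,\e)=W_{1s}$; for diff, the latter holds because a single one among $N_s-1$
zeros has sample variance $1/N_s$. Since $\E W_{1s}=1/m$,
Lemma~\ref{twovectors} gives $\E F=S$.
\end{proof}

\end{document}
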